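# Exact Paired-Permutation Testing for Ranking Metrics: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The paired-permutation test can be run exactly when the test statistic is built from a few sums over the test set. Ranking metrics compare entries with one another, so they appear to be out of reach. We show that for AUC and Kendall's $\tau_a$, and for Spearman's $\rho$ without tied scores, the difference between two systems is nevertheless a sum of independent terms. This gives exact tests in polynomial time. We then classify all rank-based U-statistics on untied scores. Either the metric is a weighted count of ordered pairs and the test is polynomial, or its null distribution is #P-hard to compute. Finally, we show that the exact $p$-value is #P-hard for average precision, and for $\tau_b$ and $\rho$ once scores may tie.

## 1 Introduction

When can we compute, rather than sample, the significance of the gap between two rankers? Classifiers are compared by AUC, retrieval systems by average precision, and automatic evaluation metrics by their rank correlation with human judgments. The paired-permutation test has been applied to ROC curves (Venkatraman and Begg, 1996; Bandos et al., 2005) and to correlations (Deutsch et al., 2021; Mrkvička and Radimský, 2026). It ranges over $2^N$ swaps, so in practice it is sampled or approximated. Convolution makes it exact for sums over entries (Pagano and Tritchler, 1983), and Zmigrod et al. (2022) give fast algorithms for any function of a fixed number of small-integer sums. A ranking metric does not have this form, because swapping one score changes the rank of many others.

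This paper asks which ranking metrics have a structured *difference* even though they are not structured themselves. We give an algorithm for metrics that sum over pairs (§3). Our main theorem is that no other rank-based U-statistic on untied scores has a tractable exact test, under standard assumptions (§4). We also settle three common metrics outside that family (§5). Table 1 summarizes the results.

| Metric | Tied scores | Exact test |
|---|---|---|
| AUC, Kendall's $\tau_a$, pairwise accuracy | allowed | $O(N^2\log^2N)$ operations |
| Kendall's $\tau_b$ | none | $O(N^2\log^2N)$ operations |
| Spearman's $\rho$ | none | $O(N^3\log^2N)$ operations |
| Any non-pairwise rank U-statistic | none | null distribution #P-hard |
| Average precision | none | $p$-value #P-hard |
| Kendall's $\tau_b$, Spearman's $\rho$ | allowed | $p$-value #P-hard |

*Table 1: Complexity of the exact test on $N$ entries. Gold labels may repeat in every row.*

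The closest work on the positive side is that of Bandos et al. (2005), who computed the exact null variance of the AUC difference. The AUC case of our Theorem 1 may be implicit in their calculation. On the negative side, Droz (2018) observed that a permutation test for Pearson's correlation is #P-hard by a reduction from knapsack, which relies on large numbers. The statistics in our dichotomy are integers of polynomial size. To our knowledge, the dichotomy and the hardness results are new.

## 2 Paired-Permutation Testing

**Preliminaries.** An **instance** has $N$ entries. Entry $n$ has a gold label $\ell_n$, a score $u_n$ from system $U$, and a score $v_n$ from system $V$. A metric $M$ maps the gold labels and one vector of scores to a number; we omit the labels from the notation. An entry is **frozen** if $u_n=v_n$. An instance is **tie-free** if the sets $\{u_n,v_n\}$ are pairwise disjoint.

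**The null distribution.** Let $\sigma$ be uniform on $\{\pm1\}^N$. The vector $\mathbf u^\sigma$ has $n$th coordinate $u_n$ if $\sigma_n=1$ (stay) and $v_n$ otherwise (swap). After the swaps, $U$ holds $\mathbf u^\sigma$ and $V$ holds $\mathbf u^{-\sigma}$.

**The test statistic and the $p$-value.** We study
$$t(\sigma)=M(\mathbf u^\sigma)-M(\mathbf u^{-\sigma}),\qquad p=\mathbb P[t(\sigma)\ge t(\mathbf 1)].$$
Since $t(-\sigma)=-t(\sigma)$, the null distribution is symmetric. Rescaling $M$ by a positive function of the gold labels does not change $p$. We write $\mathrm{Null}(M)$ for the problem of computing the probability mass function (PMF) of $t$, and $\mathrm{PVal}(M)$ for that of computing $p$.

**Two known results.** First, the PMF of a sum of $N$ independent two-valued integer random variables, each bounded in absolute value by $G$, can be computed in $O(GN\log(GN)\log N)$ arithmetic operations (Zmigrod et al., 2022, Theorem 4). Their dynamic program uses $O(GN^2)$ operations and can be run exactly on $O(N)$-bit counts.

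Second, let $H$ be a loopless multigraph whose degrees are all even. An orientation of $H$ is **Eulerian** if every in-degree equals the corresponding out-degree. One such orientation is easy to find, but computing their number $\mathrm{EO}(H)$ is #P-hard (Mihail and Winkler, 1996).

**Graphs as instances.** All our reductions encode $H$ in the same way. Let $H$ have vertices $1,\dots,h$ and $m\ge2$ edges. Give each vertex its own window of scores. An edge $\{i,j\}$ becomes an entry with one score in window $i$ and the other in window $j$. Orient the edge toward the window that contains $U$'s score, so that a uniform $\sigma$ gives a uniform orientation. Put
$$d_i=\operatorname{indeg}(i)-\tfrac12\deg(i),\qquad D_j=d_1+\dots+d_j .$$
Window $i$ contains $\frac12\deg(i)+d_i$ of $U$'s edge scores and $\frac12\deg(i)-d_i$ of $V$'s. We have $|D_j|\le m$, and the orientation is Eulerian exactly when $D_1=\dots=D_{h-1}=0$.

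## 3 An Exact Test for Pairwise Metrics

Call $M$ **pairwise decomposable** with bound $B$ if, for the given gold labels,
$$M(\mathbf s)=\text{const}+\sum_{i<j}f_{ij}(s_i,s_j),$$
where the $f_{ij}$ are integer-valued and $|f_{ij}|\le B$. We write $f_{ji}(s',s)=f_{ij}(s,s')$.

**Theorem 1.** *If $M$ is pairwise decomposable, then $2t(\sigma)=\sum_n\sigma_ng_n$, where*
$$g_n=\sum_{j\ne n}\big[f_{nj}(u_n,u_j)+f_{nj}(u_n,v_j)-f_{nj}(v_n,u_j)-f_{nj}(v_n,v_j)\big].\tag{1}$$

*Proof.* As a function of two signs, the term for $i<j$ has the expansion
$$f_{ij}(u_i^\sigma,u_j^\sigma)=\beta_0+\beta_i\sigma_i+\beta_j\sigma_j+\beta_{ij}\sigma_i\sigma_j .$$
Negating $\sigma$ fixes the first and last terms. The pair therefore contributes $2\beta_i\sigma_i+2\beta_j\sigma_j$ to $t$. The bracket in (1) for $n=i$ equals $4\beta_i$, and likewise for $j$. Summing over pairs proves the claim. ∎

Each $g_n$ depends on the whole test set, but it does not depend on $\sigma$. Algorithm 1 can thus treat $\pm g_n$ as the two local effects of entry $n$.

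```
def exact_pairwise_test(u, v, f):
    for n = 1 to N:
        compute g_n by Eq. (1)
        F_n ← PMF of the uniform distribution on {g_n, −g_n}
    F ← F_1 ⋆ ... ⋆ F_N
    return the sum of F(ξ) over ξ ≥ g_1 + ... + g_N
```
*Algorithm 1: The exact $p$-value for a pairwise decomposable metric.*

**Corollary 1.** *Algorithm 1 returns $p$ using $O(N^2)$ evaluations of the $f_{ij}$ and $O(BN^2\log(BN)\log N)$ arithmetic operations.*

*Proof.* Correctness follows from Theorem 1. Since $|g_n|\le4BN$, the convolution bound of §2 applies with $G=4BN$. ∎

**Example.** Up to normalization, Kendall's $\tau_a$ has $f_{ij}=\operatorname{sgn}(\ell_i-\ell_j)\operatorname{sgn}(s_i-s_j)$. For binary labels, the same sum is an increasing affine function of the AUC, with ties counted as one half. Pairwise accuracy (Deutsch et al., 2023) also has $B=1$. On tie-free instances, the normalizer of $\tau_b$ depends only on the gold labels, so $\tau_b$ is covered too.

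Spearman's $\rho$ is a U-statistic of order three, but the test never changes the gold midranks $r_i$. On tie-free instances, $\rho$ is proportional to $\sum_{i<j}(r_i-r_j)\operatorname{sgn}(s_i-s_j)$ (cf. Daniels, 1944). Hence $B=O(N)$.

## 4 A Dichotomy for Rank U-Statistics

In this section, all instances are tie-free. Listing the gold labels by increasing score turns a score vector into a word $w$. Let $\#_x(w)$ count the occurrences of the word $x$ as a subsequence of $w$, not necessarily contiguous. A **pattern metric** is
$$M(w)=\sum_{|x|\le k}\kappa_x\,\#_x(w),$$
where $k$ is fixed and the $\kappa_x$ are bounded integers computable in polynomial time. The label set may be infinite. Up to normalization, this covers the U-statistics whose kernel is such a function of the gold labels and the relative order of the scores.

The **exchange value** of labels $a,b$ in the context $(w,w')$ is
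$$M(w\,ab\,w')-M(w\,ba\,w').$$
We call $M$ **pairwise** if every exchange value depends only on $a$, $b$ and the multiset of letters in $ww'$.

To explain the name, fix a multiset of labels, order the labels arbitrarily, and let $\alpha_{ab}$ be the exchange values of a pairwise $M$. Then $M-\sum_{a<b}\alpha_{ab}\#_{ab}$ is unchanged by every exchange of adjacent letters. On this multiset, therefore,
$$M(w)=\text{const}+\sum_{a<b}\alpha_{ab}\,\#_{ab}(w).\tag{2}$$
Conversely, a metric that has the form (2) on every multiset is pairwise.

**Theorem 2.** *Let $M$ be a pattern metric.*

1. *If $M$ is pairwise, then $\mathrm{Null}(M)$ and $\mathrm{PVal}(M)$ can be solved in polynomial time.*
2. *Otherwise, $\mathrm{Null}(M)$ is #P-hard under polynomial-time Turing reductions. Moreover, $\mathrm{PVal}(M)$ has no polynomial-time algorithm unless $\mathrm{P}^{\#\mathrm P}=\mathrm{NP}=\mathrm{coNP}$.*

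**Example.** The following metrics are not pairwise, so they are hard however they treat ties.

- The accuracy of picking one positive from among $r\ge2$ sampled negatives is proportional to $\#_{0^r1}$. The exchange value of $0,1$ is $1$ in the context $(0^{r-1},\varnothing)$ and $0$ in $(\varnothing,0^{r-1})$. So two-way forced choice, which is the AUC, is easy, while three-way forced choice is hard.
- The volume under a three-class ROC surface (Nakas and Yiannoutsos, 2004) is proportional to $\#_{123}$. The exchange value of $1,2$ is $1$ in $(\varnothing,3)$ and $0$ in $(3,\varnothing)$.
- On binary labels, the statistic $\tau^*$ of Bergsma and Dassios (2014) is an increasing affine function of $\#_{0011}+\#_{1100}$. The exchange value of $0,1$ is $1$ in $(0,1)$ and $0$ in $(01,\varnothing)$.

The proof has two parts. We first show that the AUC of a *single* system has a hard distribution under random swaps, although the AUC *difference* is easy. We then show that every non-pairwise metric reveals this distribution.

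### 4.1 The AUC of One System

For an instance with two labels $a$ and $b$, let $A(\sigma)$ be the value of $\#_{ab}$ on $\mathbf u^\sigma$.

**Lemma 1.** *Computing the PMF of $A$ on tie-free instances is #P-hard.*

*Proof.* Encode $H$ as in §2, with windows in increasing order and label $a$ on all edges. Choose a prime $q$ with $m<q\le2m$. Add $q-\frac12\deg(i)$ frozen entries of label $a$ to window $i$. For each $j<h$, add $r=q^2(m+2)$ entries of label $b$, each with one score between windows $j$ and $j+1$ and the other below all windows.

Let $Y_j$ count the entries of the $j$th group for which $U$ holds the upper score. The $Y_j$ are $\mathrm{Bin}(r,\frac12)$, independent of each other and of the orientation, and
$$A=\sum_{j<h}Y_j\,(qj+D_j).$$
With $\omega=e^{2\pi\mathrm i/q}$, this gives
$$\mathbb P[q\text{ divides }A\mid\text{orientation}]=\frac1q\sum_{s=0}^{q-1}\prod_{j<h}\Big(\frac{1+\omega^{sD_j}}2\Big)^{r}.$$
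For an Eulerian orientation, the right side is $1$. Otherwise, some $D_j$ is nonzero modulo $q$. Each product with $s\ne0$ then has modulus at most
$$\cos(\pi/q)^r\le e^{-\pi^2r/(2q^2)}<2^{-m-2}.$$
Averaging over orientations yields
$$\mathbb P[q\text{ divides }A]=\frac1q+\Big(1-\frac1q\Big)\frac{\mathrm{EO}(H)}{2^m}+\varepsilon,\qquad|\varepsilon|<2^{-m-2}.$$
Since $q\ge3$, this determines $\mathrm{EO}(H)$ to within $3/8$, and rounding recovers it. ∎

### 4.2 From One System to Two

**Lemma 2.** *If a pattern metric $M$ is not pairwise, then the PMF of $A$ can be computed in polynomial time with one call to $\mathrm{Null}(M)$.*

The proof is in App. A. It adds control entries that make the value of an exchange differ between $U$ and $V$, which breaks the cancellation in Theorem 1. Large blocks of frozen entries then separate the surviving term from all higher-order terms.

*Proof of Theorem 2.* Suppose $M$ is pairwise. Each $\alpha_{ab}$ in (2) is an integer of size $O(N^k)$, obtained from two evaluations of $M$. So $M$ is pairwise decomposable with a polynomial bound. Theorem 1 and the exact dynamic program prove part 1.

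Suppose $M$ is not pairwise. Lemmas 1 and 2 show that $\mathrm{Null}(M)$ is #P-hard. It remains to treat $\mathrm{PVal}(M)$.

For any fixed $\eta\in\{\pm1\}^N$, the instances $(\mathbf u^\eta,\mathbf u^{-\eta})$ and $(\mathbf u^{-\eta},\mathbf u^\eta)$ have the same null distribution as the original instance. By symmetry, their $p$-values are $\mathbb P[t\ge t(\eta)]$ and $\mathbb P[t\le t(\eta)]$. Adding them and subtracting $1$ gives $\mathbb P[t=t(\eta)]$.

The statistic $t$ takes only $O(N^k)$ values. A nondeterministic machine can guess a list of sign vectors with distinct values of $t$, compute the probability of each value, and check that these probabilities sum to $1$. Some guess passes, and every guess that passes gives the true PMF.

If $\mathrm{PVal}(M)$ is polynomial, such a machine can therefore simulate any polynomial-time computation with a $\mathrm{Null}(M)$ oracle. Hence $\mathrm P^{\#\mathrm P}\subseteq\mathrm{NP}$. The class $\mathrm P^{\#\mathrm P}$ contains NP and is closed under complement, so the three classes coincide. ∎

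## 5 Tie Corrections and Average Precision

Kendall's $\tau_b$ and Spearman's $\rho$ with midranks have denominators that depend on ties among the scores. Average precision divides by ranks. None of the three is a pattern metric on its full domain, but each has a direct reduction.

**Theorem 3.** *Let $M$ be Kendall's $\tau_b$, Spearman's $\rho$ with midranks, or average precision. From $H$, one can construct in polynomial time an instance with binary gold labels such that*
$$p=\frac12+\frac{\mathrm{EO}(H)}{2^{m+1}}.$$
*Hence $\mathrm{PVal}(M)$ is #P-hard. For average precision, the instance is tie-free.*

*Proof.* We treat the two correlations here and average precision in App. B. Encode $H$ with window $i$ equal to the single score $i$, so that $\sigma=\mathbf 1$ is an Eulerian orientation. Add $m-\frac12\deg(i)$ frozen entries with score $i$. All these entries have label $0$. Add one control entry with label $1$, $u=0$ and $v=h+1$. Then $N=mh+1$.

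Consider a system with $b_i$ scores equal to $i$. The standard tie corrections give
$$\tau_b=\pm\sqrt{\frac{N-1}{\binom N2-\sum_i\binom{b_i}2}},\qquad \rho=\pm\sqrt{\frac{3N(N-1)}{N^3-N-\sum_i(b_i^3-b_i)}},$$
with a plus sign exactly when that system ranks the control first.

We have $b_i=m+d_i$ for $U$ and $b_i=m-d_i$ for $V$, and $\sum_ib_i=mh$. The functions $\binom b2$ and $b^3-b$ are strictly convex for $b\ge0$. So, for either system, $|M|$ attains its minimum $\lambda>0$ exactly when the orientation is Eulerian.

In particular, $t(\mathbf 1)=-2\lambda$. If the control swaps, then $t>0$. If it stays, then $t\le-2\lambda$, with equality exactly for Eulerian orientations. The formula for $p$ follows. ∎

## 6 Conclusion

Among rank U-statistics on untied scores, the weighted counts of ordered pairs are the only ones with a polynomial exact paired-permutation test, unless $\mathrm{NP}=\mathrm{coNP}$. They include AUC and the two classical rank correlations. When scores can tie, the choice of normalization matters: $\tau_a$ remains tractable and $\tau_b$ does not.

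Our lower bounds are worst-case statements about exact computation, and they leave Monte Carlo estimation unaffected. The hard instances repeat gold labels. We have not classified metrics that are pairwise on untied scores but treat ties through higher-order terms. For the $p$-value alone, Theorem 2 uses a nondeterministic reduction, and we leave open whether a deterministic one exists for every non-pairwise metric. The running times in §3 are operation counts; we report no experiments.

## A Proof of Lemma 2

Two unequal exchange values witness that $M$ is not pairwise. They involve finitely many labels, and we restrict attention to those labels.

**Notation.** We use the classical Magnus expansion of a word (Lothaire, 1983, Ch. 6). Let $\mathcal R$ be the algebra of rational polynomials in noncommuting variables $X_e$, one for each label $e$, with all monomials of degree above $k$ set to zero. We identify monomials with words and put
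$$\mu(w)=\prod_i(1+X_{w_i})=\sum_{|x|\le k}\#_x(w)\,x .$$
Let $\varphi:\mathcal R\to\mathbb Q$ be the linear map with $\varphi(x)=\kappa_x$, so that $M(w)=\varphi(\mu(w))$. Write $[F,F']=FF'-F'F$ and
$$E_{ab}=[X_a,X_b]=\mu(ab)-\mu(ba).$$

We repeatedly use a **maximality principle**. Suppose that, among all monomials $x,z$ with $\varphi(xFz)\ne0$, we choose a pair of largest total degree. Then
$$\varphi(x\,PFP'\,z)=\varphi(xFz)$$
whenever $P$ and $P'$ have constant term $1$. Indeed, every other term in the expansion lengthens $x$ or $z$. The same reasoning applies to three monomials interleaved with two fixed factors.

**Lemma 3.** *One of the following holds.*

- *(I) $\varphi(xE_{cd}\,yE_{ab}z)\ne0$ for some labels $a,b,c,d$ and monomials $x,y,z$.*
- *(II) All the values in (I) vanish, and $\varphi(x[X_c,E_{ab}]z)\ne0$ for some labels $a,b,c$ and monomials $x,z$.*

*In both cases $a\ne b$, but the labels need not otherwise be distinct.*

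*Proof.* An exchange value equals $\varphi(\mu(w)E_{ab}\mu(w'))$. Transposing adjacent letters within $w$ or $w'$ changes it by a linear combination of the values in (I). Moving a letter across $E_{ab}$ changes it by a linear combination of the values in (II). These moves connect all contexts with the same multiset of letters. If all the values vanished, $M$ would be pairwise. ∎

For the next lemma, take a tie-free instance and a cut point $\theta$ different from all its scores. Let $P(\sigma)$ and $P'(\sigma)$ be the images under $\mu$ of the parts of $U$'s word below and above $\theta$. For $x,y,z\in\mathcal R$, define
$$T_{x,y,z}(\sigma)=\varphi\big(xP(\sigma)\,yP'(\sigma)z\big)-\varphi\big(xP(-\sigma)\,yP'(-\sigma)z\big).$$

**Lemma 4.** *One call to $\mathrm{Null}(M)$ gives, in polynomial time, the joint PMF of the $T_{x,y,z}$ over all triples of monomials.*

*Proof.* Concatenate $k$ copies of the label alphabet. The resulting word contains every word of length at most $k$ as a subsequence. Place one copy of it below all scores, one at $\theta$, and one above all scores. Let $e_1,\dots,e_s$ be the letters of the three copies; $s$ is a constant.

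Realize the $i$th letter by $L_i$ frozen entries with label $e_i$ and consecutive distinct scores. They contribute the factor $(1+X_{e_i})^{L_i}=\sum_\nu\binom{L_i}{\nu}X_{e_i}^\nu$. The statistic of the enlarged instance is therefore
$$t_L(\sigma)=\sum_{\nu_1+\dots+\nu_s\le k}S_\nu(\sigma)\prod_{i=1}^s\binom{L_i}{\nu_i}.$$
Here $S_\nu=T_{x,y,z}$ for the three monomials that $\nu$ spells out in the three copies. Every triple of total degree at most $k$ occurs, and all other triples give zero.

Each $S_\nu$ is an integer of size $O(N^k)$. Thus $k!\,t_L(\sigma)$ is a polynomial of degree at most $k$ in $L_1,\dots,L_s$, whose integer coefficients are bounded by a computable $W=O(N^k)$.

Apply Kronecker substitution with $L_i=(2W+1)^{(k+1)^{i-1}}$. The coefficients become the balanced base-$(2W+1)$ digits of $k!\,t_L(\sigma)$, and they determine all the $S_\nu(\sigma)$. The enlarged instance has polynomial size because $k$ and $s$ are constants. ∎

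**The instance.** Take $a,b,c$ from Lemma 3. We are given a tie-free instance with labels $a$ and $b$, which we call the core. It has $n$ entries, of which $n_a\ge1$ have label $a$ and $n_b\ge1$ have label $b$. From now on, $\sigma$ denotes the signs of the core.

Let $Q(\sigma)$ be the image under $\mu$ of $U$'s core word, and let $Q_0=\mu(b^{n_b}a^{n_a})$. The core word is obtained from $b^{n_b}a^{n_a}$ by exactly $A(\sigma)$ exchanges $ba\to ab$. Telescoping gives
$$Q(\sigma)=Q_0+\sum_{i=1}^{A(\sigma)}\mu(w_i)\,E_{ab}\,\mu(w_i'),\tag{3}$$
where each $w_iw_i'$ consists of $n_a-1$ copies of $a$ and $n_b-1$ copies of $b$.

Add $K$ control entries with label $c$; we choose $K$ below. Each has its $u$-score below the core and its $v$-score above the core. Put $\theta$ between the lower control scores and the core. Let $j$ be the number of controls that stay, and write $C=1+X_c$. Then
$$T_{x,y,z}=\varphi\big(xC^jy\,Q(\sigma)\,C^{K-j}z\big)-\varphi\big(xC^{K-j}y\,Q(-\sigma)\,C^jz\big).\tag{4}$$
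By Lemma 4, we know the joint PMF of these quantities. It suffices to show that they determine $j$, and that they determine $A(\sigma)$ when $j=K$. Since $j$ is independent of $\sigma$, conditioning on $j=K$ then gives the PMF of $A$.

**Recovering $j$.** There are a label $d$ and monomials $x',z'$ with $\gamma'=\varphi(x'E_{cd}z')\ne0$. In case (I), this follows by expanding $yE_{ab}z$ into monomials. In case (II), it follows from the Jacobi identity
$$[X_c,E_{ab}]=[E_{ca},X_b]+[X_a,E_{cb}].$$
Choose $x',z'$ of largest total degree. We have $[C^j,X_d]=\sum_{i=0}^{j-1}C^iE_{cd}C^{j-1-i}$. So (4) and maximality give
$$T_{x',X_d,z'}-T_{x'X_d,1,z'}=j\gamma'-(K-j)\gamma',$$
which determines $j$. Assume from here on that $j=K$.

**Recovering $A$ in case (I).** Take $K=1$, and choose $x,y,z$ of largest total degree with $\gamma=\varphi(xE_{cd}\,yE_{ab}z)\ne0$. In the following difference, the terms for $V$ in (4) cancel:
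$$T_{x,X_dy,z}-T_{xX_d,y,z}=\varphi\big(xE_{cd}\,y\,Q(\sigma)z\big).$$
By (3) and maximality, the right side equals $\varphi(xE_{cd}\,yQ_0z)+\gamma A(\sigma)$. The first term is a computable constant, so $A(\sigma)$ is determined.

**Recovering $A$ in case (II).** With $a,b$ fixed, choose $c,x,z$ so that $\varphi(x[X_c,E_{ab}]z)\ne0$ and $\deg x+\deg z$ is as large as possible. This is the label $c$ that we use for the controls. Put
$$\gamma_e=\varphi(x[X_e,E_{ab}]z),\qquad \Gamma=\max_e|\gamma_e|,$$
and take an integer $K>4n^3\Gamma/|\gamma_c|$ of size $O(n^3)$.

We first recover $\Delta=A(\sigma)-A(-\sigma)$. Expanding the commutator in $\gamma_c$ shows that $\gamma''=\varphi(x''E_{ab}z'')\ne0$ for some monomials $x'',z''$. Choose them of largest total degree. By (3), (4) and maximality,
$$T_{x'',1,z''}=\beta''+\gamma''\Delta$$
for a computable constant $\beta''$. So $\Delta$ is determined.

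Next, consider words $w,w'$ that together consist of the $K$ control letters, $n_a-1$ copies of $a$, and $n_b-1$ copies of $b$. We claim that
$$\varphi\big(x\,\mu(w)E_{ab}\,\mu(w')\,z\big)=\alpha+\sum_{i}\gamma_{w_i},\tag{5}$$
where the sum runs over the letters of $w$ and $\alpha$ is one computable constant for all such pairs.

To see this, move the letters of $w$ across $E_{ab}$ one at a time, starting with the last. Moving a letter $e$ leaves behind a term $\varphi(xP[X_e,E_{ab}]P'z)$, where $P$ and $P'$ have constant term $1$. This term equals $\gamma_e$, because the degree was maximized over all labels. What remains is $\varphi(xE_{ab}\,\mu(ww')z)$. It does not depend on the order of the letters in $ww'$, because all the values in (I) vanish. This proves (5).

Now substitute (3) into
$$T_{x,1,z}=\varphi\big(xC^KQ(\sigma)z\big)-\varphi\big(xQ(-\sigma)C^Kz\big)$$
and apply (5) to each exchange. For $U$, all $K$ controls precede $E_{ab}$. For $V$, none do. Each system has at most $n^2$ exchanges, and at most $n$ core letters precede each one. Therefore
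$$T_{x,1,z}=\beta+\alpha\Delta+K\gamma_c\,A(\sigma)+\varepsilon,\qquad|\varepsilon|\le2n^3\Gamma<\tfrac12K|\gamma_c|,$$
where $\beta=\varphi(xC^KQ_0z)-\varphi(xQ_0C^Kz)$ is computable. Subtracting $\beta+\alpha\Delta$, dividing by $K\gamma_c$ and rounding gives $A(\sigma)$. This completes the proof of Lemma 2. ∎

## B Proof of Theorem 3 for Average Precision

Let rank $1$ be the highest score. If the $R$ relevant entries have ranks $r_1<\dots<r_R$, the average precision is $\frac1R\sum_ii/r_i$.

By the prime number theorem, there is an integer $Z>mh$, polynomial in $mh$, such that $(Z,3Z/2)$ contains at least $3mh$ primes. We find one by sieving. Taking every $(2m+1)$th prime gives primes $q_1<\dots<q_{h-1}$ in this interval with gaps larger than $2m$.

Encode $H$ with windows ordered from the top of the ranking downward and with all edges irrelevant. Let $\sigma=\mathbf 1$ be an Eulerian orientation. Between windows $j$ and $j+1$, put a block of $m$ frozen relevant entries. Thus $R=m(h-1)<Z$.

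Pad the windows with frozen irrelevant entries so that, in an Eulerian orientation, block $j$ occupies ranks $q_j-m,\dots,q_j-1$. This is possible because each window $i<h$ then has room for at least $m\ge\frac12\deg(i)$ entries.

In a general orientation, block $j$ is shifted by $D_j$ ranks for $U$ and by $-D_j$ ranks for $V$. If the orientation is Eulerian, then $t=0$.

Otherwise, choose $j$ with $D_j\ne0$. Since $1\le|D_j|\le m$, block $j$ covers rank $q_j$ for exactly one of the two systems. No other block reaches that rank, because the gaps exceed $2m$. Every relevant entry has rank below $3Z/2+m<2q_j$.

So $Rt$ is a signed sum of fractions $i/r_i$ in which exactly one denominator is divisible by $q_j$. The numerator of that fraction lies between $1$ and $R<q_j$. Hence $t\ne0$.

It follows that $\mathbb P[t=0]=\mathrm{EO}(H)/2^m$. The observed value is $0$ and the null distribution is symmetric, so $p=\frac12+\frac12\,\mathbb P[t=0]$. ∎
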